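# Approximate Optimality of Linear Distributed Controllers for LQG Mean Field Social Systems on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon linear quadratic Gaussian (LQG) social control of $K$ clusters of agents, each of which observes the states of its neighbors in a directed graph. Clusters can then signal through their own motion, and optimal controllers need not be linear. We assume that each cluster observes itself and the clusters that drive it, has a nonzero input matrix, and has noise in every direction in which control or coupling acts. For every graph, we show that $2K+1$ Riccati equations determine the smallest gap to the centralized cost, over all nonlinear distributed controllers, up to a factor $O(K^3D^2\rho)$. Linear controllers achieve this gap up to the same factor. Here $D\ge1$ bounds the finite distances in the graph, and $\rho$ is the ratio of the largest to the smallest price of signalling. It equals one if the clusters share their input, noise and control weight matrices. The factor does not depend on the state dimension, the horizon, the cluster sizes or the remaining data. On every acyclic graph with largest finite distance $D\ge2$, linear controllers can lose a factor arbitrarily close to $(D-1)\rho$. Thus the linear dependence on $\rho$ is sharp, and some dependence on the graph is necessary.

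## I. Introduction

Mean field social control seeks controllers for large cooperative populations that use little information and nearly attain the centralized cost [2], [3]. Recent work covers heterogeneous subteams [4] and general heterogeneous interactions [5]. Liang, Wang and Zhang [1] divide the population into $K$ clusters that exchange information along a directed graph. They construct a distributed controller whose loss per agent is $O(1/\sqrt{\min_qN_q})$, where $N_q$ is the size of cluster $q$. That bound is the same for every graph. It does not say what the network is worth, or how their controller compares with the best distributed one. They point out that no general method for finding the latter is available.

The obstacle is signalling. A cluster can move its own state in order to tell its observers about clusters that they cannot see. Linear controllers may then be suboptimal [6], even by an unbounded factor [7]. They are optimal on transitive graphs, where signalling is useless [8]–[10]. On other graphs, passing to the transitive closure gives a lower bound [11], which treats signalling as free. Truncating the centralized gain gives upper bounds that depend on stability constants of the plant [12]. Constant-factor comparisons with the nonlinear optimum are known for Witsenhausen's problem [13] and for scalar plants with two controllers [14]. Linear signalling schemes have recently been designed for a leader and a follower [15] and for a multistage chain [16]. We know of no earlier comparison with the nonlinear optimum that covers arbitrary graphs and is uniform in the dimension and the horizon.

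This paper proves such a comparison under assumptions (A1)–(A3) below. The main contributions are the following.

- We bound the gap of every distributed controller from below by a quantity computed from control and filtering Riccati equations (Theorem 1).
- We construct linear controllers that match this bound up to a factor $O(K^3D^2\rho)$ (Theorem 2). Each agent uses only its own state and the mean field terms of neighboring clusters. Clusters of size one are allowed, so ordinary networked LQG systems are included.
- On every acyclic graph with $D\ge2$, we give examples in which linear controllers lose a factor approaching $(D-1)\rho$ (Theorem 3). The cost in these examples couples two non-adjacent clusters.

Several ingredients are known. The splitting into means and deviations is used in [1], [17], and the splitting by noise source in [9], [10]. Lemma 2 is an instance of risk-sensitive filtering [18], which we combine with the entropy inequality behind the Boué–Dupuis formula [19], [20]. Transmitting the receiver's estimation error goes back to Elias and to Schalkwijk and Kailath [21], and is used on cascades in [22]. Time-varying gains are a classical means of passing information through a plant [23]. Our examples rest on the advantage of quantization found in [7], [24].

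The new step is that one log-determinant governs both sides of the problem. It bounds the loss of every nonlinear controller from below. Up to a graph-dependent factor, it also bounds the energy needed to relay the missing information linearly, inside the feedback loop.

Section II formulates the problem. Section III proves the lower bound, and Section IV designs the linear controllers. Section V gives the examples, and Section VI concludes.

*Notations:* $|x|_Q^2=x^\top Qx$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For a process, $\|r\|^2=\mathbb E\int_0^T|r(t)|^2dt$.

## II. Problem Formulation

### A. Network topology

The clusters are the nodes $1,\dots,K$ of a directed graph. Cluster $q$ consists of $N_q\ge1$ agents, indexed by $\mathcal I_q$. Its neighbor set $\mathcal N_q$ consists of the nodes with an edge into $q$.

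Let $\mathrm{An}(q)$ be the set of nodes with a directed path to $q$, and $\mathrm{De}(q)$ the set of nodes reachable from $q$. Both contain $q$. For $p\in\mathrm{An}(q)$, let $k_{pq}$ be the length of a shortest path from $p$ to $q$. Put $D=\max\{1,\max k_{pq}\}$. We call the graph acyclic if it has no directed cycles other than self-loops.

### B. Dynamics and costs

Let $x_q^K=N_q^{-1}\sum_{i\in\mathcal I_q}x_i$, and let $x^K$ stack these mean field terms. Agent $i\in\mathcal I_q$ has state $x_i\in\mathbb R^n$, control $u_i\in\mathbb R^m$ and dynamics

$$dx_i=\Big[A_qx_i+B_qu_i+\sum_{p\in\mathcal N_q}G_{qp}x^K_p\Big]dt+\Sigma_qdw_i. \tag{1}$$

The $w_i$ are independent standard Brownian motions, possibly vector valued. The social cost is

$$J_{\rm soc}(u)=\sum_q\sum_{i\in\mathcal I_q}\mathbb E\Big\{\int_0^T\big[|x_i-\bar\Gamma_qx^K|^2_{Q_q}+|u_i|^2_{R_q}\big]dt+|x_i(T)-\bar\Gamma_qx^K(T)|^2_{H_q}\Big\}. \tag{2}$$

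Here $Q_q,H_q\ge0$ and $R_q>0$. The matrices $\bar\Gamma_q$ are arbitrary and need not respect the graph.

### C. Main problems

Let $\mathcal U_c$ be the set of square-integrable controls that are progressively measurable with respect to all initial states and Brownian motions. The distributed set $\mathcal U_d$ consists of those $u\in\mathcal U_c$ such that, for every $q$ and $i\in\mathcal I_q$:

1. $u_i$ is a progressively measurable functional of the state paths of the agents in the clusters $p\in\mathcal N_q$;
2. $u_i$ is adapted to the initial states and Brownian motions of the clusters in $\mathrm{An}(q)$.

The second condition only expresses well-posedness. It follows from the first whenever the closed-loop equations of each subsystem $\mathrm{An}(q)$ have a unique strong solution.

The linear set $\mathcal U_l\subset\mathcal U_d$ consists of the controllers that are affine in the observed initial states and state increments, with square-integrable kernels. Their closed-loop equations are linear Volterra equations and are uniquely solvable.

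The admissible set of [1] also lets agents observe their neighbors' Brownian motions, and hence their drifts without noise. The controller of [1] uses states only, and we take this as the information constraint. We also impose the following assumptions, which [1] does not require.

**(A1)** $q\in\mathcal N_q$ for every $q$.

**(A2)** The initial states are Gaussian, mutually independent, and independent of the Brownian motions. Within cluster $q$ they have a common mean and a common covariance $V_q\ge0$.

**(A3)** $B_q\ne0$, $\Sigma_q$ has full column rank, and the columns of $B_q$ and $G_{qp}$ lie in the range of $\Sigma_q$.

The rank and range conditions hold whenever $\Sigma_q$ is invertible.

**Definition 1:** The *optimality gap* of $u$ is $\Delta(u)=J_{\rm soc}(u)-\inf_{\mathcal U_c}J_{\rm soc}$. We write

$$\Delta_{\rm opt}=\inf_{\mathcal U_d}\Delta,\qquad \Delta_{\rm lin}=\inf_{\mathcal U_l}\Delta .$$

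**Definition 2:** The *price of signalling* of cluster $q$ is $\theta_q=\|\Sigma_q^+B_qR_q^{-1/2}\|^{-2}$. We write $\theta=\min_q\theta_q$ and $\rho=\max_q\theta_q/\theta$.

Thus $\theta_q$ is the least control cost of a drift of unit size, measured in units of the noise. For scalar agents, $\theta_q=R_q\Sigma_q^2/B_q^2$. We study two problems.

**Problem 1 (P1):** Determine $\Delta_{\rm opt}$ up to a factor depending only on the graph and on $\rho$.

**Problem 2 (P2):** Find linear controllers whose gap is within such a factor of $\Delta_{\rm opt}$.

## III. Lower Bounds for Distributed Controllers

### A. Centralized controllers and the optimality gap

In Sections III and IV we rescale the controls so that $R_q=I$. Then $b_q=\Sigma_q^+B_q$ satisfies $\|b_q\|^2=1/\theta_q$.

In each cluster, apply an orthogonal $N_q\times N_q$ matrix with first row $N_q^{-1/2}(1,\dots,1)$ to the lists of states, controls and noises. The first components are the *aggregates* $X_q=\sqrt{N_q}\,x^K_q$, $U_q$ and $W_q$. The other components are the *relative modes* $(\zeta,v,\beta)$. The new noises are independent standard Brownian motions. The new initial states are independent and Gaussian with covariance $V_q$.

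Each relative mode obeys $d\zeta=(A_q\zeta+B_qv)dt+\Sigma_qd\beta$. By (A3), the aggregates obey

$$dX_q=A_qX_qdt+\Sigma_qdY_q,\qquad dY_q=(b_qU_q+g_qX)dt+dW_q, \tag{3}$$

where $Y_q(0)=0$ and $g_qX=\sum_{p\in\mathcal N_q}\sqrt{N_q/N_p}\,\Sigma_q^+G_{qp}X_p$. Observing $X_q$ is equivalent to observing $X_q(0)$ and $Y_q$. We stack (3) as $dX=(\mathbf AX+\mathbf BU)dt+\mathbf\Sigma\,dW$. We write $b=\mathrm{diag}(b_q)$, and $g$ for the matrix with block rows $g_q$.

The cost (2) splits into a cost with weights $(Q_q,I,H_q)$ for each relative mode and an aggregate cost

$$\mathbb E\Big\{\int_0^T(|X|^2_{\mathbf Q}+|U|^2)dt+|X(T)|^2_{\mathbf H}\Big\},\qquad \mathbf Q,\mathbf H\ge0 .$$

Let $\mathrm{Ric}(A,B,Q,H)$ denote the solution of

$$-\dot P=A^\top P+PA+Q-PBB^\top P,\qquad P(T)=H.$$

Put $P=\mathrm{Ric}(\mathbf A,\mathbf B,\mathbf Q,\mathbf H)$, $F=-\mathbf B^\top P$ and $F_q^0=-B_q^\top\mathrm{Ric}(A_q,B_q,Q_q,H_q)$. Completion of squares gives, for every $u\in\mathcal U_c$,

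$$\Delta(u)=\|\delta\|^2+\sum_{\text{relative modes}}\|v-F^0_q\zeta\|^2,\qquad \delta\triangleq U-FX. \tag{4}$$

Subtracting the mean of the optimal centralized trajectory changes neither (4) nor the admissible sets. We therefore assume $\mathbb EX(0)=0$.

Write $X_p(0)$ as an injective linear image of a standard Gaussian vector $\eta_p$. Put $\omega_p=(\eta_p,W_p)$ and $\omega=(\eta,W)$.

### B. Relaxed controllers and control Riccati equations

Let $P^p$ solve the Riccati equation whose data are the principal submatrices of $\mathbf A,\mathbf B,\mathbf Q,\mathbf H$ on $\mathrm{De}(p)$. Define

$$\Delta_0=\sum_p\Big\{\mathrm{tr}\big[V_p\big(P^p_{pp}(0)-P_{pp}(0)\big)\big]+\int_0^T\mathrm{tr}\big[\Sigma_p^\top(P^p_{pp}-P_{pp})\Sigma_p\big]dt\Big\}. \tag{5}$$

The next lemma is the decomposition of [9], [10] in our setting.

**Lemma 1:** Every $u\in\mathcal U_d$ satisfies $\Delta(u)\ge\Delta_0$. Moreover, there is a control $\bar U$, with trajectory $\bar X$, such that $\|\bar U-F\bar X\|^2=\Delta_0$ and each $\bar U_q$ is a causal linear function of $(\omega_p)_{p\in\mathrm{An}(q)}$.

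*Proof:* Put $U^p=\mathbb E[U|\omega_p]-\mathbb EU$, and define $X^p$ likewise. These processes are adapted to $\omega_p$ and solve the aggregate dynamics with $\omega_p$ as the only source of randomness. By the second admissibility condition, $U^p_q=0$ for $q\notin\mathrm{De}(p)$. Hence $X^p$ is also supported on $\mathrm{De}(p)$.

The processes $U^p-FX^p$ are projections of $\delta$ onto mutually orthogonal subspaces. Therefore

$$\|\delta\|^2\ge\sum_p\|U^p-FX^p\|^2 .$$

By completion of squares, the $p$-th term equals the aggregate cost of $(X^p,U^p)$ minus $\mathrm{tr}[V_pP_{pp}(0)]+\int_0^T\mathrm{tr}[\Sigma_p^\top P_{pp}\Sigma_p]dt$. It is minimized by the regulator $\bar U^p$ of the subsystem $\mathrm{De}(p)$ driven by $\omega_p$. The minimum is the $p$-th term of (5). Take $\bar U=\sum_p\bar U^p$. ∎

We call $\bar U$ the *relaxed controller*. In general it is not distributed.

### C. Cluster mean field estimators and filtering Riccati equations

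Put $\mathbf A^c=\mathbf A+\mathbf BF$ and $c=bF+g$. In the optimal centralized closed loop,

$$dX=\mathbf A^cXdt+\mathbf\Sigma\,dW,\qquad dY=cXdt+dW .$$

Fix $q$. Let $o=\mathcal N_q$ be the set of observed clusters and $h$ its complement. One subscript selects block rows, and two subscripts select a submatrix. Let $\Pi_q$ solve

$$\dot\Pi_q=\mathbf A^c_{hh}\Pi_q+\Pi_q(\mathbf A^c_{hh})^\top+\mathbf\Sigma_h\mathbf\Sigma_h^\top-\Pi_q\big(c_{oh}^\top c_{oh}+\theta^{-1}F_{qh}^\top F_{qh}\big)\Pi_q, \tag{6}$$

with $\Pi_q(0)=\mathrm{diag}(V_p)_{p\in h}$. This is a Kalman–Bucy equation, so it has a nonnegative solution on $[0,T]$. Define

$$\Lambda_q=\int_0^T\mathrm{tr}(F_{qh}\Pi_qF_{qh}^\top)dt,\qquad \Lambda=\max_q\Lambda_q. \tag{7}$$

The estimator of cluster $q$ is $\hat X=(X_o,\hat X_h)$, where

$$d\hat X_h=\mathbf A^c_h\hat Xdt+\Pi_qc_{oh}^\top(dY_o-c_o\hat Xdt),\qquad \hat X_h(0)=0. \tag{8}$$

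Put $\varphi_q=F_q\hat X$. This is a fixed linear functional of the observations of cluster $q$, and it can be evaluated under any control. If $h$ is empty, then $\Lambda_q=0$ and $\varphi_q=F_qX$.

**Lemma 2:** Let $\mathbb E^c$ denote expectation in the optimal centralized closed loop. For every progressively measurable functional $\gamma$ of the states observed by cluster $q$,

$$\mathbb E^c\exp\Big(-\frac1{2\theta}\int_0^T|\gamma-F_qX|^2dt\Big)\le\exp\Big(-\frac{\Lambda_q}{2\theta}\Big). \tag{9}$$

Equality holds for $\gamma=\varphi_q$.

*Proof:* By truncation and Fatou's lemma, it suffices to treat bounded $\gamma$ and $\gamma=\varphi_q$.

Let $\mathbb P^0$ be the reference measure under which $Y_o$ is a Brownian motion independent of $X(0)$, $W_h$ and the relative modes. By Girsanov's theorem, the left side of (9) equals $\mathbb E^0L_T$, where

$$L_t=\exp\Big(\int_0^t(c_oX)^\top dY_o-\frac12\int_0^t|c_oX|^2ds-\frac1{2\theta}\int_0^t|\gamma-F_qX|^2ds\Big).$$

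Let $\mathcal Y$ be generated by all observations of cluster $q$ on $[0,T]$. Given $\mathcal Y$, the process $X_h$ is Gauss–Markov under $\mathbb P^0$, and $\log L_t$ is a concave quadratic functional of it. Hence the measure $\pi_t(f)=\mathbb E^0[L_tf(X_h(t))|\mathcal Y]$ is a Gaussian law multiplied by a mass $z_t$.

Let $\mathcal L$ be the conditional generator of $X_h$. Itô's formula and conditioning give the Zakai equation

$$d\pi_t(f)=\pi_t\Big(\mathcal Lf-\frac{1}{2\theta}|\gamma-F_qX|^2f\Big)dt+\pi_t(f\,c_oX)^\top dY_o .$$

Polynomial $f$ are allowed, because $L_t$ is dominated by the density of the Gaussian law $\mathbb P^c$.

Take $f=1,x,xx^\top$ and use the Gaussian moment formulas. The covariance solves (6). The mean, which we again denote by $\hat X_h$, solves (8) with the additional drift $\theta^{-1}\Pi_qF_{qh}^\top(\gamma-F_q\hat X)$. The mass solves

$$\frac{dz}{z}=(c_o\hat X)^\top dY_o-\frac1{2\theta}\Big[|\gamma-F_q\hat X|^2+\mathrm{tr}(F_{qh}\Pi_qF_{qh}^\top)\Big]dt .$$

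Thus $z_T$ is at most $e^{-\Lambda_q/2\theta}$ times the stochastic exponential of $\int(c_o\hat X)^\top dY_o$. That exponential has expectation at most one, which proves (9).

If $\gamma=\varphi_q$, the solution of (8) also solves the equation with the additional drift, which then vanishes. So $\gamma=F_q\hat X$ by uniqueness. Moreover $c_o\hat X$ is Gaussian with bounded variance, so the stochastic exponential is a martingale. Equality follows. ∎

We use the following fact [19, Proposition 1]; see also [20].

**(E)** If $w$ is a Brownian motion in some filtration and $a$ is progressively measurable, then the law of $w+\int a\,dt$ has relative entropy at most $\frac12\|a\|^2$ with respect to Wiener measure.

**Theorem 1:** Assume (A1)–(A3). Then $\Delta_{\rm opt}\ge\max\{\Delta_0,\Lambda/2\}$.

*Proof:* By Lemma 1, only the second bound remains. Let $u\in\mathcal U_d$, and let $\gamma$ be the functional that gives $U_q$.

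Let $w$ collect $W$ and the noises $\beta$. Let $a$ collect $b\delta$ and the processes $b_p(v-F_p^0\zeta)$. By (4), $\|a\|^2\le\Delta(u)/\theta$. Since $B_p=\Sigma_pb_p$, the states under $u$ coincide pathwise with those of the centralized closed loop driven by $w+\int a\,dt$.

Let $f(x(0),w)$ be the value of $\frac1{2\theta}\int_0^T|\gamma-F_qX|^2dt$ along the centralized closed loop driven by $(x(0),w)$. Apply (E) conditionally on $x(0)$, and use the Gibbs variational inequality. Together with (9), this gives

$$\frac{\Lambda_q}{2\theta}\le-\log\mathbb Ee^{-f(x(0),w)}\le\mathbb Ef\Big(x(0),w+\int a\,dt\Big)+\frac{\|a\|^2}2\le\frac{\|\delta_q\|^2+\Delta(u)}{2\theta}.$$

Since $\|\delta_q\|^2\le\Delta(u)$, we obtain $\Lambda_q\le2\Delta(u)$. ∎

## IV. Approximately Optimal Linear Distributed Controllers

Cluster $q$ can compute $\varphi_q$. To apply the relaxed controller, it only needs the difference $\bar U_q-\varphi_q$. We first show that this message carries little information. We then deliver it over auxiliary noisy channels, and finally realize those channels in the plant.

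### A. Messages and their information content

A *linear process* is a process of the form

$$(\mathcal R\omega)(t)=k_0(t)\eta+\int_0^tk(t,s)dW(s)$$

with square-integrable kernels. We identify $\mathcal R$ with the Hilbert–Schmidt operator having these kernels, so that $\|\mathcal R\omega\|=\|\mathcal R\|_2$. We call such an operator *causal*, and *Volterra* if it has no $\eta$ argument.

Processes such as $W$ and $Y$ are identified with their formal derivatives. Thus $\omega+f$ means $(\eta,W+\int f\,dt)$, and $y=s+\nu$ means $dy=s\,dt+d\nu$. By the stochastic Fubini theorem, composing causal maps amounts to multiplying operators.

A Volterra operator $\mathcal A$ satisfies [27]

$$\|\mathcal A^{k+2}\|\le\|\mathcal A\|_2^{k+2}/\sqrt{k!}\,. \tag{10}$$

Hence $I-\mathcal A$ is invertible and $(I-\mathcal A)^{-1}-I$ is Volterra. A product of two Volterra operators has trace zero.

Define $\ell(\mathcal R)=\log\det(I+\mathcal R\mathcal R^*)$. It satisfies

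$$\begin{gathered}\ell(\mathcal R)\le\|\mathcal R\|_2^2,\qquad \ell(\alpha\mathcal R)\le\alpha^2\ell(\mathcal R)\quad(\alpha\ge1),\\ \ell(\mathcal R_1+\mathcal R_2+\mathcal R_3)\le3\sum_j\ell(\mathcal R_j),\qquad \ell(\mathcal R_1\mathcal R_2)\le\ell(\mathcal R_1)+\ell(\mathcal R_2).\end{gathered} \tag{11}$$

The first line holds for each singular value. For the second, note that $(\sum\mathcal R_j)(\sum\mathcal R_j)^*\le3\sum\mathcal R_j\mathcal R_j^*$. Also, for nonnegative trace class $\mathcal A$ and $\mathcal B$, both $\det(I+\mathcal A+\mathcal B)$ and $\det(I+\mathcal A\mathcal B)$ are at most $\det(I+\mathcal A)\det(I+\mathcal B)$.

Along the trajectory of the relaxed controller, write

$$\bar U-F\bar X=\mathcal E\omega,\qquad \bar U_q-\varphi_q=\mathcal R_q\omega. \tag{12}$$

Then $\|\mathcal E\|_2^2=\Delta_0$, and $\mathcal R_q$ acts only on the $\omega_p$ with $p\in\mathrm{An}(q)$.

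**Lemma 3:** $\ell(\theta^{-1/2}\mathcal R_q)\le6(\Delta_0+\Lambda)/\theta$.

*Proof:* In the centralized closed loop, write $F_qX-\varphi_q=\mathcal M_q\omega$. Every linear process satisfies $\mathbb E\exp(-\frac12\int|\mathcal R\omega|^2dt)=e^{-\ell(\mathcal R)/2}$. The equality case of Lemma 2 therefore gives

$$\ell(\theta^{-1/2}\mathcal M_q)=\Lambda_q/\theta .$$

The relaxed trajectory is the centralized closed loop driven by $\omega+b\mathcal E\omega$. Hence

$$\mathcal R_q=\mathcal E_q+\mathcal M_q+\mathcal M_qb\mathcal E .$$

Multiply by $\theta^{-1/2}$ and use (11), with $\|b\|^2=1/\theta$. The values of $\ell$ on the three terms are at most $\Delta_0/\theta$, $\Lambda_q/\theta$ and $(\Lambda_q+\Delta_0)/\theta$. ∎

### B. Relay filters

Repeating a Kalman filter along a path could amplify errors exponentially in the length of the path. Raising the gain of the filter prevents this.

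**Lemma 4:** Let $\mathcal R$ be causal and put $\ell=\ell(\mathcal R)$. There is a Volterra operator $\mathcal T$ such that, with $\mathcal S=I-\mathcal T$ and $1\le k\le D$,

$$\|\mathcal T^k\|\le3,\qquad \|\mathcal T^k\|_2^2\le5D\ell, \tag{13}$$

$$\|(I-\mathcal T^D)\mathcal R\|^2\le9D,\qquad \|(I-\mathcal T^D)\mathcal R\|_2^2\le9D\ell, \tag{14}$$

$$\sum_{j=0}^{D-1}\|\mathcal S\mathcal T^j\mathcal R\|_2^2\le9\ell,\qquad \sum_{j=1}^{D}\|\mathcal S\mathcal T^j\|_2^2\le45D\ell. \tag{15}$$

*Proof:* Let $y=\mathcal R\omega+\nu$, where $\nu$ is an independent standard Brownian motion. We use two classical results.

- The causal least-squares estimate of $\mathcal R\omega$ is $\mathcal T_0y$ for a Volterra operator $\mathcal T_0$, and the innovation $(I-\mathcal T_0)y$ is a standard Brownian motion [25].
- The integrated mean square error of this estimate is twice the mutual information between signal and observation [26]. For Gaussian signals this number is $\ell$.

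With $\mathcal S_0=I-\mathcal T_0$, these statements read

$$\mathcal S_0(I+\mathcal R\mathcal R^*)\mathcal S_0^*=I,\qquad \|\mathcal S_0\mathcal R\|_2^2+\|\mathcal T_0\|_2^2=\ell .$$

In particular, $\mathcal S_0$ and $\mathcal S_0\mathcal R$ are contractions. Also,

$$\mathcal T_0+\mathcal T_0^*=\mathcal S_0\mathcal R\mathcal R^*\mathcal S_0^*+\mathcal T_0\mathcal T_0^*$$

is nonnegative and has trace $\ell$. Define

$$\mathcal Z=D\mathcal T_0(I+D\mathcal T_0)^{-1},\qquad \mathcal T=(1+1/D)\mathcal Z .$$

These operators commute with $\mathcal S_0$, and $\mathcal S=(I-\mathcal Z)\mathcal S_0$.

Since $\mathcal Z=D\mathcal T_0(I-\mathcal Z)$, we have $\langle\mathcal Zx,(I-\mathcal Z)x\rangle\ge0$. Hence

$$|\mathcal Zx|^2+|(I-\mathcal Z)x|^2\le|x|^2,\qquad |\mathcal Zx|^2\le\langle\mathcal Zx,x\rangle. \tag{16}$$

The first inequality gives $\|\mathcal Z\|\le1$. Sum the second over an orthonormal basis and use $\mathrm{tr}(\mathcal T_0\mathcal Z)=0$. This gives $\|\mathcal Z\|_2^2\le D\ell/2$. Since $(1+1/D)^D<3$, (13) follows.

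Telescoping the first inequality of (16) gives $\sum_{j\ge0}|(I-\mathcal Z)\mathcal Z^jx|^2\le|x|^2$. Therefore

$$\sum_{j=0}^{D-1}|\mathcal S\mathcal T^jx|^2\le9|\mathcal S_0x|^2 .$$

Composing with $\mathcal R$ or with $\mathcal T$ and summing over an orthonormal basis gives (15). Finally, $I-\mathcal T^D=\sum_{j<D}\mathcal S\mathcal T^j$. By Cauchy–Schwarz, $|(I-\mathcal T^D)x|^2\le9D|\mathcal S_0x|^2$, which gives (14). ∎

### C. Distributed controllers with auxiliary channels

In the *augmented system*, each cluster $p$ also controls finitely many channels $dy=s\,dt+d\nu$, driven by new independent standard Brownian motions. Cluster $q$ observes $\eta_p$, $Y_p$ and the channel outputs of $p$, for each $p\in\mathcal N_q$. The *augmented cost* is

$$\|U-FX\|^2+\sum_p\theta_p\|s_p\|^2,$$

where $s_p$ collects the channel inputs of $p$. A linear controller for this system is a causal operator from observations to inputs that respects the graph.

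**Lemma 5:** For a suitable finite set of channels, some linear controller has augmented cost at most $C_0K^3D^2\rho(\Delta_0+\Lambda)$, where $C_0=6\cdot10^4$.

*Proof:* Put $\kappa=6\sqrt{DK/\theta}$ and $\ell_q=\ell(\kappa\mathcal R_q)$. By Lemma 3 and (11),

$$\theta\ell_q\le216\,DK(\Delta_0+\Lambda). \tag{17}$$

Let $\mathcal T_q$ and $\mathcal S_q$ be given by Lemma 4 for $\kappa\mathcal R_q$. For each $q$ and each $p\in\mathrm{An}(q)\setminus\{q\}$, give cluster $p$ an $m$-dimensional channel $y_{pq}=s_{pq}+\nu_{pq}$. Let $\hat\omega_p=(\omega_p,(\nu_{pq})_q)$ be the randomness owned by $p$, and let $\hat\omega=(\hat\omega_p)_p$.

*Step 1: Transmission errors.* The error $\varepsilon_q$ in the message to $q$ will enter the plant as extra noise. The clusters will therefore run the relaxed controller for the source $\omega'=\omega+b\varepsilon$. Define $\varepsilon$ by

$$\kappa\varepsilon_q=-(I-\mathcal T_q^D)\kappa\mathcal R_q(\omega+b\varepsilon)+\sum_{a\in\mathrm{An}(q)\setminus\{q\}}\mathcal T_q^{k_{aq}}\nu_{aq},\qquad q=1,\dots,K. \tag{18}$$

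This Volterra equation has a unique solution, which is a linear process in $\hat\omega$. The equations indexed by $\mathrm{An}(q)$ form a closed subsystem that involves only the $\hat\omega_a$ with $a\in\mathrm{An}(q)$. Hence

$$\kappa\mathcal R_q\omega'=\sum_{a\in\mathrm{An}(q)}r_{aq}, \tag{19}$$

where each share $r_{aq}$ is a linear process in $\hat\omega_a$ alone.

Write $\omega'=\mathcal V\hat\omega$. We claim that

$$\|\mathcal V\|\le3. \tag{20}$$

Apply the operators in (18) to a deterministic vector $x$, and let $x^{(q)}$ be its component along $(\nu_{aq})_a$. By (13) and (14),

$$\kappa|\varepsilon_q|\le3\sqrt D\,|\mathcal Vx|+3\sqrt K\,|x^{(q)}| .$$

Thus $\kappa|\varepsilon|\le3\sqrt{DK}\,(|\mathcal Vx|+|x|)$. By the choice of $\kappa$,

$$|\mathcal Vx|\le|x|+\theta^{-1/2}|\varepsilon|\le\tfrac32|x|+\tfrac12|\mathcal Vx|,$$

which proves (20).

*Step 2: The controller.* For each $q$, fix a shortest-path tree on $\mathrm{An}(q)$ directed toward $q$. Every parent observes its children. Write $a\preceq p$ if $a$ lies in the subtree rooted at $p$, and $a\prec p$ if also $a\ne p$. Define

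$$\begin{aligned}z_{pq}&=\mathcal T_q^{D-k_{pq}}r_{pq}+\sum_{a\text{ child of }p}\hat z_{aq},\\ \hat z_{pq}&=\mathcal S_q^{-1}\mathcal T_qy_{pq},\qquad s_{pq}=z_{pq}-\hat z_{pq}\qquad(p\ne q),\\ U_q&=\varphi_q+\kappa^{-1}z_{qq}.\end{aligned} \tag{21}$$

Substituting $y_{pq}=s_{pq}+\nu_{pq}$ gives

$$\hat z_{pq}=\mathcal T_q(z_{pq}+\nu_{pq}),\qquad s_{pq}=\mathcal S_qz_{pq}-\mathcal T_q\nu_{pq}.$$

By induction from the leaves,

$$z_{pq}=\mathcal T_q^{D-k_{pq}}\sum_{a\preceq p}r_{aq}+\sum_{a\prec p}\mathcal T_q^{k_{aq}-k_{pq}}\nu_{aq}. \tag{22}$$

At the root, (18), (19) and (22) give $\kappa^{-1}z_{qq}=\mathcal R_q\omega'+\varepsilon_q$.

The plant with control $U$ and source $\omega$ has the same trajectory as the plant with control $U-\varepsilon$ and source $\omega'$. We have just shown that $U_q-\varepsilon_q=\varphi_q+\mathcal R_q\omega'$. By (12) and uniqueness, this is the relaxed trajectory for the source $\omega'$. Therefore

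$$U-FX=\mathcal E\omega'+\varepsilon. \tag{23}$$

*Step 3: Feedback form.* In (21), cluster $p$ uses its observations and $\hat\omega_p$. By (A1) it observes $\eta_p$, $Y_p$ and $y_{pq}$. It also observes every state that occurs in $g_pX$. Substitute

$$dW_p=dY_p-(b_pU_p+g_pX)dt,\qquad d\nu_{pq}=dy_{pq}-s_{pq}dt$$

into its shares $r_{pq}$. This turns (21) into a Volterra equation for $(U_p,s_p)$, forced by a causal function of the observations of $p$. Solving it gives a linear controller that respects the graph. The closed loop is uniquely solvable, so it produces the processes of Step 2.

*Step 4: The cost.* By (13), (14), (18) and (20),

$$\kappa^2\|\varepsilon_q\|^2\le2\cdot81D\ell_q+2\cdot5KD\ell_q .$$

Hence $\|\varepsilon_q\|^2\le5\theta\ell_q$, and (23) gives

$$\|U-FX\|^2\le18\Delta_0+10\sum_q\theta\ell_q. \tag{24}$$

By (22), $s_{pq}=s'_{pq}+s''_{pq}$, where

$$s'_{pq}=\mathcal S_q\mathcal T_q^{D-k_{pq}}\sum_{a\preceq p}r_{aq},\qquad s''_{pq}=\sum_{a\prec p}\mathcal S_q\mathcal T_q^{k_{aq}-k_{pq}}\nu_{aq}-\mathcal T_q\nu_{pq}.$$

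Subtrees rooted at the same depth are disjoint, and the shares $r_{aq}$ are independent for different $a$. Summing depth by depth and using (15), (19) and (20), we obtain

$$\sum_p\|s'_{pq}\|^2\le\sum_{k=1}^D\|\mathcal S_q\mathcal T_q^{D-k}\kappa\mathcal R_q\mathcal V\|_2^2\le81\ell_q .$$

Each $\nu_{aq}$ contributes at most $\|\mathcal T_q\|_2^2+\sum_{j=1}^D\|\mathcal S_q\mathcal T_q^j\|_2^2\le50D\ell_q$ to $\sum_p\|s''_{pq}\|^2$. Thus

$$\sum_p\|s_{pq}\|^2\le262KD\ell_q .$$

Combining this with (24) and $\theta_p\le\rho\theta$, the augmented cost is at most

$$18\Delta_0+272KD\rho\sum_q\theta\ell_q .$$

Now apply (17). ∎

### D. Approximate optimality

The auxiliary channels can be realized in the plant by fast modulation.

**Lemma 6:** For every linear controller of the augmented system, there are controllers in $\mathcal U_l$ whose gaps converge to its augmented cost. In these controllers, agent $i\in\mathcal I_q$ uses only $x_i$ and $(x_p^K)_{p\in\mathcal N_q}$.

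*Proof:* Write the aggregate plant as

$$(\eta,Y)=\mathcal PU+\mathcal P_0\omega,\qquad \delta=\mathcal GU+\mathcal G_0\omega .$$

By (3), the operators $\mathcal P-(0,b)$, $\mathcal P_0-I$, $\mathcal G-I$ and $\mathcal G_0$ are Hilbert–Schmidt. Let $\mathcal K$ be the given controller, so that $(U,s)=\mathcal K(\eta,Y,y)$.

Number the scalar channels of cluster $p$ by $k=1,2,\dots$. Choose a vector $e_p$ with $|b_pe_p|=1$ and $|e_p|^2=\theta_p$. Let $\chi_j(t)=\mathrm{sgn}\sin(2^j\pi t/T)$. Define a modulator and a demodulator by

$$(\mathcal J_js)_p=e_p\sum_k\chi_{j+k}s_{p,k},\qquad \mathcal O_j=(b\mathcal J_j)^* .$$

Thus $(\mathcal O_jY)_{p,k}$ has differential $\chi_{j+k}(b_pe_p)^\top dY_p$, and every observer of $p$ can compute it. In the original system, use

$$(U^0,s)=\mathcal K(\eta,Y,\mathcal O_jY),\qquad U=U^0+\mathcal J_js,\qquad u_i=F^0_q(x_i-x_q^K)+N_q^{-1/2}U_q. \tag{25}$$

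This controller has the stated form, and its gap is $\|\delta\|^2$ by (4). Put

$$\mathcal P^j=\begin{bmatrix}I\\ \mathcal O_j\end{bmatrix}\mathcal P\,[\,I\ \ \mathcal J_j\,],\qquad \mathcal P_0^j=\begin{bmatrix}I\\ \mathcal O_j\end{bmatrix}\mathcal P_0,\qquad \mathcal G^j=\mathcal G\,[\,I\ \ \mathcal J_j\,].$$

Then $(U^0,s)=\mathcal K_j\mathcal P_0^j\omega$, where $\mathcal K_j=\sum_{k\ge0}(\mathcal K\mathcal P^j)^k\mathcal K$. The gap equals

$$\mathrm{tr}\big(\mathcal K_j^*\mathcal G^{j*}\mathcal G^j\mathcal K_j\mathcal P_0^j\mathcal P_0^{j*}\big)+2\,\mathrm{tr}\big(\mathcal G_0^*\mathcal G^j\mathcal K_j\mathcal P_0^j\big)+\|\mathcal G_0\|_2^2. \tag{26}$$

Let $j\to\infty$. Multiplication by $\chi_{j+k}$, or by $\chi_{j+k}\chi_{j+l}$ with $k\ne l$, tends weakly to zero. Moreover $\mathcal C\mathcal J_j\to0$ strongly for every compact $\mathcal C$. Let $\Theta$ be the diagonal matrix of channel prices. We obtain the weak limits

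$$\begin{gathered}\mathcal P^j\to\mathrm{diag}(\mathcal P,I),\qquad \mathcal P_0^j\to\begin{bmatrix}\mathcal P_0\\0\end{bmatrix},\qquad \mathcal G^j\to[\,\mathcal G\ \ 0\,],\\ \mathcal P_0^j\mathcal P_0^{j*}\to\mathrm{diag}(\mathcal P_0\mathcal P_0^*,I),\qquad \mathcal G^{j*}\mathcal G^j\to\mathrm{diag}(\mathcal G^*\mathcal G,\Theta).\end{gathered}$$

If $\mathcal A,\mathcal B$ are Hilbert–Schmidt and $\mathcal W_j\to\mathcal W$ weakly, then $\mathcal A\mathcal W_j\mathcal B\to\mathcal A\mathcal W\mathcal B$ in trace norm. This follows by finite-rank approximation of $\mathcal A$ and $\mathcal B$.

By induction on $k$, each term of the series for $\mathcal K_j$ therefore converges in Hilbert–Schmidt norm. The operators $\mathcal K\mathcal P^j$ are Volterra with uniformly bounded Hilbert–Schmidt norms, so by (10) the series converges uniformly in $j$. Hence $\mathcal K_j$ tends in that norm to

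$$\mathcal K_\infty=\big(I-\mathcal K\,\mathrm{diag}(\mathcal P,I)\big)^{-1}\mathcal K .$$

The same fact allows us to pass to the limit in both traces of (26). In the augmented closed loop, $(U,s)=\mathcal K_\infty(\mathcal P_0\omega,\nu)$. So the limit of (26) is exactly the augmented cost of $\mathcal K$. ∎

We can now solve (P1) and (P2).

**Theorem 2:** Assume (A1)–(A3). For every directed graph and all cluster sizes,

$$\frac{\Delta_0+\Lambda}{3}\ \le\ \Delta_{\rm opt}\ \le\ \Delta_{\rm lin}\ \le\ C_0K^3D^2\rho\,(\Delta_0+\Lambda),$$

where $\Delta_0$ and $\Lambda$ are given by (5) and (7), and $C_0=6\cdot10^4$. In particular,

$$\Delta_{\rm lin}\le3C_0K^3D^2\rho\,\Delta_{\rm opt}.$$

The upper bounds remain valid if each agent's linear controller may use only its own state and the mean field terms of neighboring clusters.

*Proof:* Theorem 1 gives $\Delta_0+\Lambda\le3\Delta_{\rm opt}$. The inclusion $\mathcal U_l\subset\mathcal U_d$ gives the middle inequality. Lemmas 5 and 6 give the rest. ∎

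*Remark 1:* The centralized cost is nonnegative, so the same factor bounds the ratio of the optimal linear social cost to the optimal distributed social cost. No stability or stabilizability condition is used. The numbers $\Delta_0$ and $\Lambda$ depend on the cluster sizes only through their ratios.

## V. Limits of Linear Distributed Controllers

If $D=1$, the graph is transitive and linear controllers are optimal [8], [9]. On every other acyclic graph, the worst-case ratio of gaps grows linearly in $\rho$.

**Theorem 3:** Fix an acyclic graph satisfying (A1) with $D\ge2$, a number $\rho\ge1$, and a common cluster size. There are systems of scalar agents satisfying (A2) and (A3), with price ratio $\rho$ and indexed by $\sigma$, such that as $\sigma\to\infty$,

$$\Delta_{\rm opt}\le\sigma+O(\log\sigma),\qquad \Delta_{\rm lin}\ge(D-1)\rho\,\sigma-O(\log\sigma).$$

Consequently, the supremum of $\Delta_{\rm lin}/\Delta_{\rm opt}$ over systems satisfying (A2) and (A3) on this graph, with price ratio $\rho$ and $\Delta_{\rm opt}>0$, lies between $(D-1)\rho$ and $3C_0K^3D^2\rho$.

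*Proof:* Label the clusters so that $k_{1K}=D$. Take $T=1$, $B_q=\Sigma_q=1$ and $A_q=G_{qp}=Q_q=0$. Let $R_1=R_K=1$, and $R_q=\rho$ for the other clusters. We do not rescale the controls here, so $dX_q=U_qdt+dW_q$ and $\theta_q=R_q$.

The initial states are $N(0,\sigma^2)$ in cluster $1$ and zero elsewhere. The only nonzero terminal weight is $H_K=\lambda=e^\sigma$, with $\bar\Gamma_Kx^K=x_1^K$. The aggregate cost is

$$\sum_qR_q\|U_q\|^2+\lambda\,\mathbb E|X_K(1)-X_1(1)|^2 .$$

Its centralized minimizer is

$$U_1=-U_K=\frac{\lambda(X_K-X_1)}{1+2\lambda(1-t)},$$

with all other clusters idle. The minimum is

$$J^*=\frac{\sigma^2\lambda}{1+2\lambda}+\log(1+2\lambda)=\frac{\sigma^2}2+\sigma+O(1). \tag{27}$$

All implied constants may depend on the graph and on $\rho$.

*Step 1: A nonlinear controller.* Control the relative modes optimally. Clusters $1$ and $K$ will meet at the integer $\mu$ nearest to $X_1(0)/2$. The $D-1$ interior clusters of a shortest path from $1$ to $K$ relay this integer, and the clusters off the path stay idle. The first relay knows $\mu$, because it observes cluster $1$.

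Put $t_0=\sigma^{-2}$. The relays transmit one after another, each during an interval of length $\tau=t_0/D$, and are idle otherwise. Measure time from the start of such an interval, and put $\alpha=8\tau^{-1}\log\sigma$ and $\psi(t)=\sigma^2e^{-\alpha t}$. A relay $p$ holding an integer $\mu_p$ uses

$$U_p=\sqrt{\alpha/\psi}\,(\mu_p-\hat\mu),\qquad d\hat\mu=\sqrt{\alpha\psi}\,dX_p,\qquad \hat\mu(0)=0 .$$

The next cluster computes $\hat\mu(\tau)$ and rounds it to the nearest integer.

Solving this linear equation gives $\mu_p-\hat\mu(t)=e^{-\alpha t}\mu_p+\xi_t$. Here $\xi_t$ is centered Gaussian, is independent of $\mu_p$, and has variance at most $\psi(t)$. By induction along the path, all the integers have fourth moments $O(\sigma^4)$. Therefore

$$\|U_p\|^2\le\sigma^{-2}\mathbb E\mu_p^2+\alpha\tau=O(\log\sigma).$$

We have $e^{-\alpha\tau}=\sigma^{-8}$ and $\psi(\tau)=\sigma^{-6}$. A first rounding error requires $|\mu|\ge\sigma^8/4$ or $|\xi_\tau|\ge1/4$, so it has probability $O(e^{-\sigma^2})$. By Cauchy–Schwarz, the integer $\mu_K$ obtained by cluster $K$ satisfies $\lambda\,\mathbb E|\mu_K-\mu|^2\to0$.

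Put $\mu_1=\mu$. The clusters $q=1,K$ are idle until $t_0$, and then use

$$U_q=-\frac{X_q-\mu_q}{\lambda^{-1}+1-t}.$$

This is the scalar regulator with terminal weight $\lambda$. Hence

$$\|U_q\|^2\le\frac{\mathbb E|X_q(t_0)-\mu_q|^2}{1-t_0}+\log(1+\lambda).$$

Its terminal error is $(X_q(t_0)-\mu_q)/(1+\lambda(1-t_0))$ plus a centered Gaussian variable of variance at most $1/\lambda$. So the terminal cost is $O(1)$.

Since $(X_1(0)-\mu)^2+\mu^2\le\frac12X_1(0)^2+\frac12$, we have

$$\sum_{q=1,K}\mathbb E|X_q(t_0)-\mu_q|^2\le\frac{\sigma^2}2+O(1).$$

The aggregate cost is thus at most $\sigma^2/2+2\sigma+O(\log\sigma)$. Subtracting (27) proves the first claim.

*Step 2: All linear controllers.* Let $u\in\mathcal U_l$ and $\Delta=\Delta(u)$. We may assume $\Delta\le D\rho\sigma$. Then

$$\mathbb E|X_K(1)-X_1(1)|^2\le(J^*+\Delta)/\lambda=O(\sigma^2e^{-\sigma}). \tag{28}$$

Let $\Xi_1$ collect the initial states and Brownian paths of cluster $1$. Let $\Xi$ collect those of $S=\mathrm{An}(1)\setminus\{1\}$. By acyclicity, $K\notin S$ and the states in $S$ are functions of $\Xi$. Also $X_1(1)$ is a function of $(\Xi_1,\Xi)$.

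The centralized gains of clusters $1$ and $K$ cancel, so

$$X_1(1)+X_K(1)=X_1(0)+W_1(1)+W_K(1)+\int_0^1(\delta_1+\delta_K)dt .$$

By (4) and (28), $2X_1(1)-X_1(0)$ has root mean square $O(\sqrt\sigma)$. The variable $X_1(0)$ has variance $\sigma^2$ and is independent of $\Xi$. Hence, for large $\sigma$,

$$\mathrm{Var}(X_1(1)\,|\,\Xi)\ge1. \tag{29}$$

For $0\le j\le D-1$, let $L_j$ be the set of clusters $p\in\mathrm{An}(K)\setminus S$ with $k_{pK}=j$. None of these sets contains cluster $1$. Fix $j\ge1$, and let $E_j$ be the sum of $\|u_i\|^2$ over the agents of $L_j$. Let $Z_j$ consist of the state paths of these agents and the Brownian paths of the agents of $L_0\cup\dots\cup L_{j-1}$.

Every neighbor of a cluster in $L_0\cup\dots\cup L_{j-1}$ lies in $L_0\cup\dots\cup L_j\cup S$. Solving the linear closed-loop equations of those clusters shows that $X_K(1)$ is a function of $(Z_j,\Xi)$.

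Given $(\Xi_1,\Xi)$, the process $Z_j$ is a Brownian motion plus an adapted drift, whose expected energy averages to $E_j$. Mutual information is at most the average relative entropy with respect to any fixed measure. So (E) and the data processing inequality give

$$I\big(X_1(1);X_K(1)\,|\,\Xi\big)\le I(\Xi_1;Z_j\,|\,\Xi)\le E_j/2 .$$

Under a linear controller all these variables are jointly Gaussian. With (29), this yields

$$\mathbb E|X_K(1)-X_1(1)|^2\ge\mathrm{Var}\big(X_1(1)\,|\,X_K(1),\Xi\big)\ge e^{-E_j}.$$

By (28), $E_j\ge\sigma-O(\log\sigma)$. The sets $L_1,\dots,L_{D-1}$ are disjoint. Their agents have control weight $\rho$ and zero centralized gains. Thus (4) gives $\Delta\ge\rho\sum_{j=1}^{D-1}E_j$, which proves the second claim.

The last statement of the theorem follows from the two claims and Theorem 2. ∎

*Remark 2:* Signalling is essential in Theorem 2. A controller that inserts linear estimates into the centralized gains, as in [1], leaves every cluster other than $1$ and $K$ idle in these examples. Then $X_K$ is independent of $X_1(0)$. Conditioning on $X_1(0)$ as in Lemma 1 shows that the gap is at least

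$$\sigma^2\Big(\frac{\lambda}{1+\lambda}-\frac{\lambda}{1+2\lambda}\Big)\sim\frac{\sigma^2}{2}.$$

By Theorems 2 and 3, linear controllers with signalling achieve $O(\sigma)$.

## VI. Conclusion

Under (A1)–(A3), control and filtering Riccati equations determine the optimal distributed gap on every graph, up to a factor depending only on the graph and on the ratio of signalling prices. Linear controllers achieve this gap up to such a factor, uniformly in the dimension, the horizon and the population. The linear dependence on the price ratio is sharp on every acyclic graph with $D\ge2$.

The exact dependence on the graph remains open. On acyclic graphs our bounds are $D-1$ and $O(K^3D^2)$, and we have not tried to optimize $C_0$. It also remains open whether an explicit family of nonlinear controllers can remove the dependence on $\rho$.
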